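# THE NETWORK OF LEMKE–HOWSON PATHS OF A BIMATRIX GAME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nondegenerate $m$ by $n$ bimatrix game, the Lemke–Howson paths for each of the $m+n$ labels pair off the equilibrium points, the artificial one included. By a theorem of Shapley, these pairings form a bipartite graph. A converse is proved: any $m+n$ pairings of $2N\ge4$ points which form a bipartite graph occur, label for label, in a nondegenerate $m$ by $n$ game, provided that $\min(m,n)\ge C\sqrt{N\log N}$, where $C$ is an absolute constant. For square games this bound is best possible apart from the value of $C$.

## A. Introduction

Let $A$ and $B$ be the $m$ by $n$ payoff matrices of a game, let $e$ be a column of 1's, and put

$$(1)\qquad P=\{x: x\ge0,\ B^Tx\le e\},\qquad Q=\{y: y\ge0,\ Ay\le e\}.$$

Both sets are taken to be bounded, as they are once a large constant has been added to the payoffs. The conditions

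$$(2)\qquad x_i\,(1-(Ay)_i)=0,\qquad y_j\,(1-(B^Tx)_j)=0$$

carry the *labels* $i$ and $m+j$. A point of $P\times Q$ satisfying all of them will be called a *solution*. One solution is the origin, or artificial equilibrium. The others, when normalized, are the equilibrium points. The game is *nondegenerate* if at most $m$ inequalities are tight at any point of $P$, and at most $n$ at any point of $Q$.

Let $S_r$ consist of the points of $P\times Q$ which satisfy every condition with label other than $r$. Lemke and Howson [9] showed that, in a nondegenerate game, $S_r$ is a disjoint union of edge paths, the *$r$-paths*. Some may be closed, and the endpoints of the others are exactly the solutions. (In [9] the origin is represented by an unbounded edge; for the form (1) see [7].) Thus each label defines an involution $\mu_r$ of the solutions, without fixed points.

Accordingly, a *network* of order $m$ by $n$ is a set of $2N$ points, one of them distinguished, with $m+n$ such involutions $\mu_r$. It is regarded as a graph in which an edge labeled $r$ joins $j$ to $\mu_r(j)$. It is *realizable* if it arises, with the given labels, from a nondegenerate $m$ by $n$ game, the distinguished point being the origin. Which networks are realizable?

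Shapley [13] proved that the two ends of an $r$-path have opposite index, the index of a solution being a sign independent of $r$. A realizable network is therefore bipartite. Aggarwal [1] observed that the method of [9] need not produce every equilibrium point; see also Todd [15]. An example of Wilson, reported in [13], has a disconnected network, and Theobald [14] gave such an example with $A+B$ of rank one. Goldberg, Papadimitriou and Savani [5] built games in which the end of every path from the origin encodes the answer to one PSPACE-hard problem. Recent reductions [4], [8] put the equilibrium points in one-to-one correspondence with the ends of a given system of directed paths, and [8] preserves their signs. None of these prescribes a separate pairing for each label, and the question above does not seem to have been raised.

It will be shown that Shapley's condition is the only one when $N\ge 2$ and $\min(m,n)\ge C\sqrt{N\log N}$. On the other hand, for $m=n\ge3$ and $N\log N\ge14n^2$, almost no bipartite network is realizable. So the largest $N$ for which all bipartite networks of order $n$ by $n$ are realizable has order $n^2/\log n$, although such games may have exponentially many equilibrium points. The main difficulty is that every strategy introduced to steer the paths is itself a label, whose paths must be steered as well.

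Several devices are borrowed. The simulation of a gate by a row and a column comes from Mehta's reduction [12] and from imitation games [11]. The use of two copies of a circuit, so that one escapes the missing label, is from [5]. Lemma 2 adapts the bit extraction used for neural networks in [3] and [16]. The count in §E follows the method of Goodman and Pollack [6].

The plan is to dispose of degeneracy (§B), to represent a pairing by the zeros of a piecewise linear map (§C), to build a game in which each label calls up its own map (§D), and to count (§E).

## B. A sufficient condition

From now on $N\ge2$, and logarithms are to base 2. The points of a bipartite network are numbered $0,1,\dots,2N-1$, so that $0$ is the distinguished point and each $\mu_r$ exchanges even numbers with odd ones. An involution with this last property will be called a *pairing*.

A *system* consists of $m$ row variables $x_i$ and $n$ column variables $y_j$, each with a *slack*. The slack of $x_i$ is an affine function of $y$, and that of $y_j$ is an affine function of $x$. All slacks have rational coefficients and are positive at the origin. The sets $P$ and $Q$ are defined by nonnegativity of the variables and slacks. The condition belonging to a variable is that it or its slack vanish. Solutions and the sets $S_r$ are defined as before. Division of each slack by its value at the origin gives the form (1), (2), but neither boundedness nor nondegeneracy is presupposed. A solution is *strict* if no variable vanishes there together with its slack.

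**Lemma 1.** *Let a system have $P$ and $Q$ bounded, and have exactly $2N$ solutions, all strict, numbered $0,\dots,2N-1$ with the origin first. Suppose that, for all $r$ and $j$, the component of $S_r$ containing solution $j$ contains no solution other than $j$ and $\mu_r(j)$. Then the network $(\mu_r)$ is realizable, with rational payoffs.*

*Proof.* Put the system in the form (1) and apply the perturbation of [9]: add $\epsilon^i$ to the slack of $x_i$ and $\epsilon^j$ to that of $y_j$, where $\epsilon>0$ is small and rational. If more than $m$ inequalities are tight at a point of the perturbed $P$, a dependence among their normals gives a nontrivial polynomial equation for $\epsilon$. The same applies to $Q$. Hence the perturbed game is nondegenerate for all small $\epsilon$. Its polytopes lie in $2P$ and $2Q$.

Near a strict solution, the conditions reduce to $m+n$ linear equations. These are nonsingular, because the solution is isolated. So the perturbed game has exactly one solution near each original one, and by compactness it has no others. The origin remains a solution.

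Each $S_r$ is a finite union of polytopes, so its components have disjoint open neighborhoods. Again by compactness, these neighborhoods cover the perturbed $S_r$ for small $\epsilon$. The $r$-path starting at solution $j$ stays in one of them and ends at a different solution, which must be $\mu_r(j)$. ∎

## C. Pairings as sets of zeros

*Circuits.* Write $a^+=\max(a,0)$. A *circuit* is a sequence of gates. Each gate has the value $a^+$, where its *argument* $a$ is a rational affine function of the inputs and of the values of earlier gates. The outputs are rational affine functions of the inputs and gate values. The *size* is the number of gates.

Maxima, minima and absolute values require a bounded number of gates, and so do the functions

$$H(\xi)=(2\xi+\tfrac12)^+-(2\xi-\tfrac12)^+,\qquad \lambda_k(t)=(t-k)^+-(t-k-1)^+,$$

$$(3)\qquad \operatorname{clip}(\xi,\rho)=(\rho-(-\xi)^+)^+-(\rho-\xi^+)^+.$$

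Here $H$ is 0 for $\xi\le-\frac14$ and 1 for $\xi\ge\frac14$, and $\lambda_k$ rises from 0 to 1 on $[k,k+1]$. The value of (3) is 0 if $\rho\le0$, and otherwise is the point of $[-\rho,\rho]$ nearest to $\xi$. If $\omega\in\{0,1\}$ and $0\le\xi\le L$ for a constant $L$, then $\omega\xi=(\xi-L(1-\omega))^+$. Products with a binary digit will always be formed in this way.

A *reader* for a family of pairings is a circuit with inputs $\xi$, $t$ and a vector $\theta$, together with a rational vector $\theta_\mu$ for each $\mu$ in the family. Its output must be $\mu(j)$ whenever $j\in\{0,\dots,2N-1\}$ and

$$(4)\qquad |\xi-j|\le\tfrac14,\qquad 1\le t\le8,\qquad \theta=t\theta_\mu .$$

**Lemma 2.** *The family of all pairings has a reader of size $O(\sqrt{N\log N})$.*

*Proof.* Let $l=\lceil\log 2N\rceil$, $k=\lceil\sqrt{N/l}\,\rceil$ and $p=\lceil2N/k\rceil$. For $0\le q<p$, let the $q$th component of $\theta_\mu$ be

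$$\sum_{i=0}^{k-1}\mu(qk+i)\,2^{li},$$

undefined values of $\mu$ being read as 0. Assume (4), and write $j=qk+i$ with $0\le i<k$.

For an integer $c$, the digit $H(\xi-c+\frac12)$ tells whether $j\ge c$. Hence $O(p)$ gates give the indicators of the possible values of $q$. These yield $q$ itself and the $q$th component of $\theta$. From $\xi-qk$, another $O(k)$ gates give the indicators of the possible values of $i$.

If $w=tc$, with $c$ an integer and $0\le c<2^{d+1}$, then $\omega=H(w-(2^d-\frac12)t)$ is the digit of $c$ in position $d$, and $w-2^d\omega t$ is $t$ times the remainder. So $O(kl)$ gates extract all the digits of the selected component, and with them the $k$ values of $\mu$ stored there. The indicators for $i$ select $\mu(j)$. The size is $O(p+kl)$, as required. ∎

Define $s_M(u)=(-1)^j(u-j)$, where $j$ is a member of $\{0,\dots,M-1\}$ nearest to $u$, and put $s=s_{2N}$. The zeros of $s$ are $0,\dots,2N-1$. Also $s\le\frac12$, $s$ is negative outside $[0,2N-1]$, and $s(u)\to-\infty$ as $|u|\to\infty$.

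**Lemma 3.** *There is a circuit of size $O(\log N)$, with gate values $z_k$, such that $s(u)=u+\sum c_kz_k$ for constants $c_k$. All its arguments are nonzero when $u$ is an integer, and negative when $u=0$.*

*Proof.* Start from $s_1(u)=u$ and use

$$s_{2M}(u)=s_M\big(u-2(u-M+\tfrac12)^+\big),\qquad s_{M+1}(u)=s_M(u)+2(-1)^M(u-M+\tfrac12)^+ .$$

Each step adds one gate, whose argument has the stated properties. The substitution in the first formula sends integers to integers and 0 to 0, so the other gates keep these properties. ∎

*Joining the zeros in pairs.* The map $(s(u),v)$ vanishes at the points $(j,0)$. As a parameter $t$ increases, each pair of these zeros will be moved to a horizontal line of its own, on which the two are made to cancel. Other zeros may appear, and are harmless as long as they stay apart from these.

**Lemma 4.** *Let a family of pairings have a reader of size $g$. Then some circuit of size $O(g+\log N)$ computes a function $G(u,v,t,\theta)$, with two components, having the following properties.*

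(i) *Both components are at most $8N$ in absolute value, and $G=0$ for $t\le4$.*

(ii) *Let $\mu$ be in the family, let $i$ be an even point, and put*

$$F_\mu(u,v,t)=(s(u),v)+G(u,v,t,t\theta_\mu).$$

*There is a bounded set $\Omega$, open in the half-space $t\ge1$ and with closure in $t<8$, such that $F_\mu$ has no zero on the boundary of $\Omega$ relative to that half-space. Of the points $(j,0,1)$, $0\le j<2N$, it contains just those with $j=i$ and $j=\mu(i)$.*

*Proof.* Let $L=4N$, and write

$$[f,f']_k=f+\operatorname{clip}(f'-f,\ L\lambda_k(t)).$$

This always lies between $f$ and $f'$, and within $L$ of $f$. It equals $f$ if $t\le k$. It equals $f'$ if $t\ge k+1$ and $|f'-f|\le L$.

Let $\hat\mu(\xi)$ be the output of the reader, truncated to $[0,2N]$. With $\omega=H(s(u+\frac12))$, let $h$ be $\omega\,\hat\mu(\hat\mu(u))+(1-\omega)\,\hat\mu(u)$, likewise truncated. Put

$$\Delta=\hat\mu(v)-v,\qquad \varphi=\tfrac12\big(\Delta-\operatorname{clip}(L\Delta,\ |2u-v-\hat\mu(v)|)\big),$$

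$$f_1=\big[[s(u),\varphi]_6,\ -\Delta\big]_7,\qquad f_2=\big[[v,v-h]_4,\ s(v)\big]_5 ,$$

and $G=(f_1-s(u),\ f_2-v)$. Property (i) and the bound on the size follow at once.

Now let $\theta=t\theta_\mu$ and $1\le t\le8$, and write $i'=\mu(i)$. If $|u-j|\le\frac14$, then $\omega$ is 1 for even $j$ and 0 for odd $j$. So $h=i$ when $u$ is within $\frac14$ of $i$ or of $i'$.

Suppose that $v=i$ and $-1\le u\le2N$. Then $\Delta=i'-i$ is a nonzero integer and $|2u-i-i'|\le L$. Hence $\varphi=u-i$ when $u$ is nearer to $i$ than to $i'$, and $\varphi=i'-u$ otherwise. Thus $\varphi$ vanishes only at $i$ and $i'$, and it has the sign of $-\Delta$ at $u=-1$ and $u=2N$. Since $i$ is even and $i'$ is odd, $\varphi=s(u)$ near $i$ and near $i'$. Finally, $|\varphi-s(u)|\le L$ and $|\varphi+\Delta|\le L$.

Let $Z$ be the set of zeros of $F_\mu=(f_1,f_2)$ with $1\le t\le8$. Consider the two arcs

$$(5)\qquad \big(j,\ \min(i,L\lambda_4(t)),\ t\big),\qquad 1\le t\le7,\quad j=i,i'.$$

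Near these arcs $f_2=v-\min(i,L\lambda_4(t))$. For $t\le5$ this is the definition, and for $t\ge5$ both $v-h$ and $s(v)$ equal $v-i$. Where in addition $f_2=0$ and $t\le7$, one has $f_1=s(u)$. Thus, for $t\le7$, the set $Z$ coincides near the arcs with the arcs themselves.

Consider next the rectangle

$$(6)\qquad v=i,\qquad -1\le u\le2N,\qquad 7\le t\le8 .$$

Near it $f_2=s(v)=v-i$, because $|h-i|\le L$ whatever $u$ may be. On it, $f_1$ lies between $\varphi$ and $-\Delta$, and equals $\varphi$ at $t=7$ and $-\Delta$ at $t=8$. So the only points of $Z$ on its four sides are the upper ends of the arcs.

Let $Z_0$ consist of the arcs (5) and the part of $Z$ in (6). By the last two paragraphs, $Z_0$ is compact, is open in $Z$, and lies in $t<8$. It is therefore at a positive distance from the rest of $Z$. A sufficiently small neighborhood of $Z_0$ serves as $\Omega$. ∎

**Lemma 5.** *For every $R>0$, the function $G$ can be computed by a circuit whose outputs are linear combinations of its gate values, and all of whose arguments are at most $-1$ whenever $t=1$ and the other inputs are at most $R$ in absolute value. The size is $O(g+\log N)$ and does not depend on $R$.*

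*Proof.* Begin with the gates $(t-2)^+$, $(t-3)^+$, $(t-4)^+$, which supply $\lambda_2$ and $\lambda_3$. Follow them by the circuit of Lemma 4 and by gates for $G_k^+$ and $(-G_k)^+$, $k=1,2$, subtracting $\Lambda(1-\lambda_2(t))$ from each of these arguments. Finish with the outer gates of (3) for the outputs $\operatorname{clip}(G_k,\rho)$, where $\rho=(8N+1)\lambda_3(t)-1$.

For $t\le3$ the final gates have arguments at most $-1$, and the outputs are 0, as is $G$. For $t\ge3$ nothing is subtracted, and the outputs equal $G$ by Lemma 4(i). For $t=1$ and a large enough constant $\Lambda$, the assertion about the arguments follows by induction along the circuit. ∎

A circuit of this kind will be called an *engine*.

## D. Construction of the game

Let the pairings $\mu_1,\dots,\mu_{m+n}$ have a reader of size $g$. By exchanging the players if necessary, assume $m\ge n$. Fix the sets $\Omega$ of Lemma 4 for these pairings. Take $R$ greater than $2N$, greater than $|u|$ and $|v|$ on the closures of all these sets, and greater than the absolute value of every component of every $8\theta_{\mu_r}$. Fix an engine for this $R$. A large rational constant $K$ will be chosen afterwards.

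The idea is to install each gate twice. At a solution the two copies agree. Along $S_r$ they may differ at one place, and the difference, multiplied by $K$, supplies $t$ and $\theta$ to an engine located elsewhere. Since a row label and a column label can cause the same difference, a switch is provided to tell them apart.

*Units.* The system is assembled from three kinds of *unit*. Each has an *argument* $a$, which is an affine function of $x$.

A *gate* has a row variable $z$ with slack $1-w$, and a column variable $w$ with slack $z-a$.

A *switch* has row variables $z_0,z_1$ and column variables $w_0,w_1$. It also has a *control* $\sigma$, which is a sum of distinct column variables. With $c=1/(2n)$, the slacks are as follows.

| Variable | Slack |
|---|---|
| $z_0$ | $1+c\sigma-w_0-w_1$ |
| $z_1$ | $1+c/2-w_1$ |
| $w_0$ | $1$ |
| $w_1$ | $z_0+z_1-a$ |

A *blank* has one row variable, with slack 1, and no column variable. Its argument is $-1$.

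The variables $w,w_0,w_1$ are the *companions* of $z,z_0,z_1$. The *value* of a unit is the sum of its row variables, and its *weight* is the sum of its column variables. On $P\times Q$ the value is at least $a^+$, and the weight is at least 1 if some row variable of the unit has zero slack.

Call a unit *sound* at a point of $P\times Q$ if the conditions belonging to all its variables hold there. The slacks give these two rules.

(a) A sound unit has value $a^+$. If $a>0$ its weight is at least 1, and if $a<0$ all its variables vanish.

(b) In a sound switch, $z_1=0$ if $\sigma<\frac12$, and $z_0=0$ if $\sigma>\frac12$.

Indeed, $w_0=0$ in a sound switch. A positive value then forces $w\ge1$ in a gate and $w_1\ge1$ in a switch, so that the value equals $a$. If $a<0$, all column slacks of the unit are positive. For (b), the slack of $z_0$ exceeds that of $z_1$ by $c(\sigma-\frac12)$.

*The system.* The units are placed in three blocks, numbered 0, 1, 2. Apart from some padding, each unit is installed in a first and a second copy, with the same argument and control. Whenever a circuit refers to the value of one of its gates, the first copy is meant.

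The row variables of each block form two *classes*: those of the first copies together with any padding, and those of the second copies. For a row variable $z$ put

$$d(z)=K(z-\bar z),$$

where $\bar z$ is the corresponding variable of the other copy, or 0 in the case of padding. Let $Y_b$ be the sum of the column variables of block $b$. The units are the following.

1. Block 0 consists of the gates of Lemma 3, with input $u$.

2. Each row variable $z$ of block 0, with companion $w$, is *watched* by a switch of its own in block 1. This switch has argument $d(z)-1$ and control $w+Y_2$.

3. For $b=1,2$, the variables of each class $\Gamma$ of block $b$ are watched by one switch in block $3-b$. This switch has argument $\sum_{z\in\Gamma}d(z)-1$ and control $Y_b$.

4. Each of the six classes $\Gamma$ has two engines $E(\Gamma,\kappa)$, $\kappa=0,1$. Their gates lie in the block of the switches watching $\Gamma$. The inputs of $E(\Gamma,\kappa)$ are $u$, $v$ and
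$$(7)\qquad t=1+\sum z_\kappa,\qquad \theta=\sum_{z\in\Gamma}d(z)\,\theta(z,\kappa).$$
The first sum is over the first copies of the switches watching $\Gamma$. The vector $\theta(z,\kappa)$ is $\theta_{\mu_r}$, where $r$ is the label of $z$ if $\kappa=0$, and the label of its companion if $\kappa=1$. For a blank, $\theta(z,1)=0$.

5. The units so far have the same number $n_0=O(g+\log N)$ of row and of column variables. Assuming $n\ge n_0$, block 1 is padded with $n-n_0$ gates of argument $-1$ and with $m-n$ blanks.

The row variables, and the column variables, are numbered in any order, and this fixes the labels used in (7).

It remains to say what $u$ and $v$ are. Let $X$ be the sum of the row variables of blocks 1 and 2, and require

$$(8)\qquad \Big(u+\sum c_kz_k,\ v\Big)+\sum_E(\text{output of }E)=(X/K,\ 0),$$

where the $z_k$ are the gate values of block 0 and $E$ runs over the twelve engines. The outputs are linear combinations of gate values, so (8) defines $u$ and $v$ explicitly as linear functions of $x$. Every argument is therefore affine in $x$. At the origin $u=v=0$, and every engine has $t=1$ and $\theta=0$. All arguments are then negative, and so all slacks are positive, as the definition of a system requires.

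**Lemma 6.** *The system has exactly $2N$ solutions, one for each of the values $u=0,\dots,2N-1$. All are strict, and at each of them $v$ and all the $d(z)$ vanish. The solution with $u=0$ is the origin.*

*Proof.* At a solution all units are sound. By (a), the two copies of a unit have equal values, and the padding has value 0. So every switch has argument $-1$, and its variables vanish. Hence all $d(z)=0$, and every engine has $t=1$, $\theta=0$ and output 0.

By (8), $v=0$ and $s(u)=X/K\ge0$, so that $0\le u\le2N-1$. Lemma 5 now shows that all variables of blocks 1 and 2 vanish. Thus $X=0$ and $s(u)=0$. The value of $u$ determines the arguments in block 0, which are nonzero by Lemma 3. A gate there has $(z,w)=(a,1)$ if $a>0$, and $(z,w)=(0,0)$ if $a<0$.

Conversely, for each zero $u$ of $s$ these assignments are consistent with (8) and give a strict solution. For $u=0$ they give the origin. ∎

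Number the solutions by their values of $u$.

**Lemma 7.** *If $K$ is large enough, then for every label $r$ and every even point $i$ there is a compact set $T$, open in $S_r$, which contains solutions $i$ and $\mu_r(i)$ and no others.*

*Proof.* Note first that $Q$ is bounded: if $y^*$ is the largest coordinate of a point of $Q$, the row slacks give $y^*\le1+c\max(ny^*,\frac12)$, so $y^*\le2$.

The label $r$ belongs either to a row variable $z$ or to the companion of a row variable $z$. Put $\kappa=0$ in the first case and $\kappa=1$ in the second. Let $U$ be the unit of $z$, let $\Gamma$ be its class, and let $W$ be the switch watching it. On $S_r$ every unit except $U$ is sound. The two copies of $W$ and the two engines of $\Gamma$ lie in one block, and $U$ lies in another.

With $a$ the argument of $U$, define on $S_r$ the continuous functions

$$\eta=(\text{value of }U)-a^+\ge0,\qquad \tau=\max(1,K\eta).$$

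Let $\Omega$ be the set of Lemma 4 for $\mu_r$ and $i$. Let $T$ consist of the points of $S_r$ at which $(u,v,\tau)$ lies in the closure of $\Omega$ and every component of every input $\theta$ is at most $R$ in absolute value. This set is closed, and by Lemma 6 it contains just the two required solutions.

It suffices to show that $T$ is bounded, and that at each of its points $(u,v,\tau)\in\Omega$ and the bounds on the inputs $\theta$ are strict. Fix a point of $T$, and note that $\eta<8/K$. In the rest of this proof, implied constants may depend on everything chosen before $K$, but not on $K$ or on the point.

*Step 1: the control of $W$ equals the weight of $U$.* Two sound copies of a unit have equal values, and sound padding has value 0. Therefore $W$ has argument $K\eta-1$, and all other switches have arguments at most $-1$. These other switches have value 0, except that $U$ has value $\eta$ if it is one of them. So the ten engines not belonging to $\Gamma$ have $1\le t\le1+\eta$, and their other inputs are bounded by $R$.

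Take the gates of one of these engines in order. If all earlier gates have negative arguments, their values are 0, or $\eta$ in the case of $U$. By Lemma 5 the next argument is then at most $-1+O(\eta)$, which is negative for large $K$.

Thus every unit of blocks 1 and 2 has a negative argument, with the possible exception of the copies of $W$ and the gates of the two engines of $\Gamma$. By (a), in whichever of blocks 1 and 2 does not contain $W$, all variables outside $U$ vanish. Items 2 and 3 now give the assertion.

*Step 2: the outputs of the two engines of $\Gamma$ add up to $G(u,v,\tau,\tau\theta_{\mu_r})$.* If $K\eta\le1$, both copies of $W$ have value 0. Both engines then have $t=1=\tau$, and the assertion reads $0=0$.

Suppose $K\eta>1$. We claim that $z$ is the only positive row variable of $U$, and that the weight of $U$ is 0 if $\kappa=0$ and at least 1 if $\kappa=1$. Since $\eta>0$, all column variables of $U$ have positive slacks.

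If $\kappa=0$, these column variables must vanish. All row slacks of $U$ are then positive, so only $z$ can be positive.

If $\kappa=1$, the conditions for the row variables of $U$ hold. One of these variables is positive, so the weight is at least 1. This proves the claim when $U$ is a gate. When $U$ is a switch, its control includes the weight of $W$, which is at least 1 by (a). If $r$ is the label of $w_0$, then $w_1=0$, so $z_1$ has positive slack and vanishes. If $r$ is the label of $w_1$, then $w_0=0$, so the slack of $z_0$ exceeds that of $z_1$, and $z_0$ vanishes. The claim follows.

Consequently $d(z)=K\eta=\tau$, and $d$ vanishes on the rest of $\Gamma$. By Step 1 and (b), each copy of $W$ has $z_\kappa=\tau-1$ and $z_{1-\kappa}=0$. By (7), the engine $E(\Gamma,\kappa)$ has $t=\tau$ and $\theta=\tau\theta_{\mu_r}$, while $E(\Gamma,1-\kappa)$ has $t=1$. The gates of both engines are sound, and the assertion follows.

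*Step 3: conclusion.* In both cases of Step 2, the copies of $W$ have the same row variables. Hence $d$ vanishes outside $U$ and its other copy, and the sum of $|d|$ over any class is at most $K\eta<8$. By (7) and the choice of $R$, the bounds on the inputs $\theta$ are strict.

All inputs of all the circuits are $O(1)$, and so are the values of the switches. Hence all row variables are $O(1)$. In particular $T$ is bounded and $X=O(1)$. The ten engines of Step 1 have outputs $O(\eta)$. Also $u+\sum c_kz_k=s(u)+O(\eta)$, since at most one gate of block 0 is in error, and by the amount $\eta$. So (8) and Step 2 give

$$F_{\mu_r}(u,v,\tau)=O(1/K).$$

On the compact boundary of $\Omega$, the map $F_{\mu_r}$ is bounded away from zero. Thus $(u,v,\tau)\in\Omega$ for large $K$. There are finitely many pairs $r,i$, so one $K$ serves for all. ∎

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $N\ge2$, the pairings $\mu_1,\dots,\mu_{m+n}$ have a reader of size $g$, and $\min(m,n)\ge C_0(g+\log N)$, then the network which they form is realizable, with rational payoffs.*

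*Proof.* Choose $C_0$ so that $n\ge n_0$. By Lemmas 6 and 7, the system has all the properties required in Lemma 1, except that $P$ may be unbounded.

Take any switch, and let $r^*$ be the label of its variable $w_0$. On $S_{r^*}$ all gates are sound, so (8) and Lemma 4(i) give

$$|s(u)-X/K|\le96N .$$

Since $s\le\frac12$, this bounds $X$. Since $X\ge0$, it bounds $s(u)$ from below, and so bounds $u$ and the row variables of block 0. Thus $S_{r^*}$ is bounded.

Choose an integer $M$ exceeding $e^Tx$ on $S_{r^*}$ and on all the sets $T$. Replace the slack 1 of this variable $w_0$ by $1-e^Tx/M$. Now $P$ is bounded. Every solution of the new system lies in the old $S_{r^*}$, and so in the region $e^Tx<M$. In that region the two systems have the same feasible points and the same vanishing slacks. The solutions are therefore unchanged and strict, and each $T$ is still compact and open in its $S_r$. Lemma 1 applies. ∎

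Theorem 1, Lemma 2 and Shapley's theorem together give the main result.

**Theorem 2.** *There is an absolute constant $C$ such that, if $N\ge2$ and $\min(m,n)\ge C\sqrt{N\log N}$, a network of order $m$ by $n$ on $2N$ points is realizable if and only if it is bipartite.*

## E. Networks on many points

We use Warren's theorem [17] in the following form (see [2]): if $k\ge l$, then $k$ real polynomials of degree at most $d\ge1$ in $l$ variables take at most $(22dk/l)^l$ patterns of signs $+,0,-$.

**Lemma 8.** *For $n\ge3$, nondegenerate $n$ by $n$ games yield at most $2^{6n^3}$ networks, up to renaming of the points.*

*Proof.* Identify a vertex of $P$ with its set of tight inequalities. By Cramer's rule, the sets which occur are determined by the signs of the $n$ by $n$ minors of $(B^T,I,e)$. Two vertices are adjacent exactly when their sets differ by one exchange. These signs, with the corresponding ones for $Q$, therefore determine all the $r$-paths.

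There are $\binom{2n+1}{n}\le4^n$ minors, each of degree at most $n$ in the $n^2$ entries of $B$. So they take at most $(22\cdot4^n/n)^{n^2}\le2^{3n^3}$ sign patterns. The same bound holds for $A$. ∎

**Theorem 3.** *Let $n\ge3$ and $N\log N\ge14n^2$. Of the $(N!)^{2n}$ sequences of $2n$ pairings, a fraction at most $2^{-n^3}$ form realizable networks of order $n$ by $n$.*

*Proof.* By Lemma 8, at most $2^{6n^3}(2N)!$ sequences are realizable. The hypothesis gives $N\ge9$, so $(2N)!\le4^N(N!)^2\le(N!)^3$. Since $2n-3\ge n$ and $N!\ge N^{N/2}$, the fraction is at most

$$2^{6n^3}(N!)^{-n}\le2^{6n^3-7n^3}.\qquad ∎$$

## F. Remarks

If labels and multiplicities of edges are forgotten, and the size of the game is left free, Theorem 2 gives a complete description. A finite graph with at least one edge underlies the network of a nondegenerate game if and only if it is bipartite and each edge lies in a perfect matching. For sufficiency, take one perfect matching through each edge, and repeat matchings until there are enough labels. (A single edge comes from a 1 by 1 game.) Graphs of this kind are treated at length in [10].

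Theorem 1 also covers some networks with exponentially many points. Let $2N=2^k$ and $\mu_r(j)=c_r-j \pmod{2^k}$, with arbitrary odd $c_r$. Take for $\theta_{\mu_r}$ the binary digits of $c_r$. They are recovered by applying $H(\,\cdot-\frac12)$ to the components of $\theta$, and the digits of $j$ are found from $\xi$ by successive comparisons. Subtraction takes $O(k)$ Boolean operations, each of which needs a bounded number of gates. So there is a reader of size $O(k)$, and these networks are realizable in $n$ by $n$ games with $k$ proportional to $n$.

If all $c_r$ are equal, the network just described has $N$ components. If the $c_r$ take exactly the two values 1 and 3, it is a single cycle of length $2N$ with multiple edges. In the latter case every equilibrium point can be reached from the origin by following paths and changing labels at their ends, but one of them requires $N$ successive paths, a number exponential in $n$.

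Because the payoffs are rational, the games of Theorems 1 and 2 have the same networks over every ordered field, which is the setting of [9].

Three matters are left open. The construction gives no control over the closed $r$-paths. The bound of Theorem 2 has been shown sharp only for square games, and it may be possible to weaken it when $m$ and $n$ are very unequal. Finally, Theorem 3 is a count, and it exhibits no particular bipartite network which fails to be realizable. By Theorem 1, any such network of order $n$ by $n$ has no reader of size at most $n/C_0-\log N$.
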